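# Attending to All Ancestors in a Sparse Ontology Requires Nearly Quadratic Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ontology embedding can collect information from ancestors in two ways. Gram wires every leaf to all of its ancestors, which may take quadratically many edges. Hierarchical Attention Propagation (HAP) passes attention along the ontology in linear time. Can some propagation scheme match Gram's access to ancestors at subquadratic cost? We prove that none can, even up to an arbitrary polynomial factor. For all constants $c$ and $\varepsilon>0$, we construct ontologies with $n$ concepts, at most two parents per concept and $O(\log n)$ levels. On them, any attention network that attends only to ancestors, and gives each ancestor weight at least $n^{-c}$, needs $n^{2-\varepsilon}$ edges. The network may have any depth, any auxiliary nodes and any score functions. The exponent 2 is optimal. The same bound follows for Steiner reachability shortcuts of every constant diameter, and for nonnegative linear circuits that approximate sums over ancestors within any polynomial factor.

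**KEYWORDS:** attention mechanism, ontology, over-squashing, Steiner shortcuts, monotone circuits

## 1 INTRODUCTION

Medical vocabularies arrange concepts in a hierarchy, and a concept may have several parents. A prediction model can use this structure to represent a rare code through its better observed ancestors. Gram [7] does so with one attention layer over the whole ancestor set. Zhang, King, Avidan and Chen [16] proposed HAP, which instead sweeps attention up and then down the edges of the ontology. They observed that HAP always takes linear time, whereas Gram can take quadratic time. They also argued, through injectivity in exact arithmetic, that propagation loses no information.

Injectivity does not say how much weight an ancestor receives. Along a chain of attention steps, weights multiply. With multiple inheritance, an ancestor reached by many routes can drown out one reached by a single route. One might hope to repair this by tuning the weights, adding virtual nodes or rewiring the graph.

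In this paper, we show that no such repair has truly subquadratic size. We build a sparse ontology with $n^{2-\varepsilon}$ designated leaf–ancestor pairs. A network with $L$ edges that suppresses non-ancestors can give weight $n^{-c}$ to only $n^\varepsilon L$ of these pairs. Wiring pairs directly already serves $L$ of them, so propagation gains almost nothing.

The result also answers a question about graphs. Hesse [11] showed that reducing the diameter of a sparse directed graph can require nearly quadratically many shortcuts, but his examples fail once new (Steiner) vertices are allowed [4]. We obtain his size bound with Steiner vertices, for every constant diameter.

The proof runs many small routing problems in parallel and ties their endpoints together by a random linear code over the reals. Linearity keeps the ontology small. Randomness makes the routing problems behave as if they were independent, which forces any network to pay for each of them separately.

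## 2 PRELIMINARIES

### 2.1 Notations

An ontology is a directed acyclic graph (DAG) with $n$ concepts and one root. Edges point from child to parent. We write $A(x)$ for the set consisting of $x$ and its ancestors. Logarithms are binary, and $H$ and $I$ denote entropy and mutual information.

We will use the following estimate for $\varrho\ge1$:

$$\text{a Euclidean ball of radius }\varrho\sqrt k\text{ in }\mathbb R^k\text{ contains at most }(7\varrho)^k\text{ integer points.}\tag{1}$$

Indeed, the unit cubes centered at these points lie in a ball of radius $(\varrho+\frac12)\sqrt k$, whose volume is at most $(\sqrt{2\pi e}\,(\varrho+\frac12))^k$.

### 2.2 Attention networks

An *attention network* is a finite DAG with an input node for each concept, a separate output node for each leaf, and any number of auxiliary nodes. An edge $t\to t'$ means that $t$ reads $t'$. The input node of concept $y$ reads nothing and holds a basic embedding $\mathbf e_y$. Every other node computes

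$$\mathbf g_t=\sum_{t\to t'}\alpha(t,t')\,\mathbf g_{t'},\qquad \alpha(t,t')\ge0,\qquad\sum_{t'}\alpha(t,t')\le1 .$$

The network need not resemble the ontology. Its weights may depend on the basic embeddings in any way, and we freeze them at the values they take on one input. Gram and the unrolled form of HAP are both attention networks.

Consider the random walk that moves from $t$ to $t'$ with probability $\alpha(t,t')$ and stops with the remaining probability. Let $p(t,t')$ be the probability that the walk started at $t$ visits $t'$. In this notation, a leaf $x$ in the first argument means its output node, and a concept $y$ in the second means its input node. Then

$$\mathbf g_x=\sum_y p(x,y)\,\mathbf e_y ,$$

so $p(x,y)$ is the attention that $x$ pays to $y$. By the Markov property, every node $t$ satisfies

$$p(x,y)\ge p(x,t)\,p(t,y).\tag{2}$$

Our main result is the following.

**Theorem 1.** *Fix an integer $c\ge1$ and $\varepsilon\in(0,1]$. For infinitely many $n$, there is an ontology with $n$ concepts, at most two parents per concept and $O_{c,\varepsilon}(\log n)$ levels, together with a set $\Pi$ of at least $n^{2-\varepsilon}$ leaf–ancestor pairs, that has the following property.*

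*Let $\lambda\in[n^{-c},1]$. Suppose an attention network with $L$ edges satisfies $p(x,y)<\lambda/n^2$ for every leaf $x$ and every $y\notin A(x)$. Then at most $n^\varepsilon L$ pairs $(x,y)\in\Pi$ satisfy $p(x,y)\ge\lambda$.*

Thus the network may even leak a little attention to non-ancestors.

## 3 METHODOLOGY

In this section, we build the ontology from a code with three properties. Such a code is constructed at the end of Section 4.

**Parameters.** Given $c$ and $\varepsilon$, define the constants

$$J=\lceil12/\varepsilon\rceil,\quad \kappa=J(c+2),\quad h=(3\kappa)^J,\quad R=7hJ,\quad \ell=4RJ .$$

Let $r$ be a power of two, and put $N=r^J$ and $b=\log(2N)$. Choose $r$ so large that

$$r\ge4^R\qquad\text{and}\qquad 2\,(7b+49)^R\,(2\ell N^2)^{R/\ell}\le r.\tag{3}$$

This is possible because $N^{2R/\ell}=\sqrt r$ and $b=O(\log r)$.

The only growing parameter is $D$, a multiple of $4J$. All asymptotic notation refers to $D\to\infty$. Put

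$$m=RD,\qquad M=m/\ell,\qquad B=r^{2D},\qquad\text{so that } N^D=B^{J/2}.$$

**Good codes.** We split a vector $w\in\mathbb Z^m$ into $M$ blocks $w_1,\dots,w_M\in\mathbb Z^\ell$, and write $w[a]$ for its $a$-th coordinate.

Partition $\{0,\dots,2N-1\}^\ell$ into *cells* of $r^\ell$ points, according to the coordinatewise value of $\lfloor v/r\rfloor$. A *predictor* is a nonnegative function on $\{0,\dots,2N-1\}^\ell$ whose average on each cell is at most 1. It can be viewed as a bet on the position of a block inside its cell.

A set $W\subseteq\{0,\dots,2N-1\}^m$ is a *good code* if:

- **(G1)** $N^D/B^2\le|W|\le N^D$.
- **(G2)** For every $\tau\in[0,1]$, the set $\{x+\tau w:x,w\in W\}$ is covered by $(2N)^D$ balls of radius $6\sqrt m$.
- **(G3)** For all predictors $g_1,\dots,g_M$, at most $B$ words $w\in W$ satisfy $\prod_jg_j(w_j)\ge N^{3D}$.

**The ontology.** Let $\rho$ be the permutation of $\{0,\dots,2N-1\}$ that reverses the $b$ binary digits. A *configuration* consists of a position $z\in\mathbb Z^m$ and a vector $q\in\mathbb Z^M$ holding one counter per block.

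There are $2Nm$ steps, indexed in lexicographic order by $(s,a)$, where $0\le s<2N$ and $1\le a\le m$. A step either idles or *fires*. Firing adds 1 to $z[a]$ and adds $\rho(s)$ to the counter of the block containing $a$.

For $x,w\in W$, the *critical path* of $(x,w)$ starts at $(x,0)$ and fires at step $(s,a)$ exactly when $\rho(s)<w[a]$. It ends at

$$y(x,w)=\big(x+w,\ (Q(w_1),\dots,Q(w_M))\big),\qquad Q(v)=\sum_a\frac{v[a]\,(v[a]-1)}2 .$$

The concepts are the triples (number of steps taken, $z$, $q$) that occur on some critical path. Consecutive triples on a critical path are child and parent. Finally, we place a root above the last level.

Every concept has at most two parents, and the leaves are identified with the words $x\in W$. We set

$$\Pi=\{(x,y(x,w)):x,w\in W\},\qquad |\Pi|=|W|^2 .$$

**Size.** We first show that critical paths are nearly straight. On an aligned dyadic interval of length $2^i$, the values of $\rho$ form a full residue class modulo $2N/2^i$. Hence the number of these values below $v$ differs from $2^iv/(2N)$ by at most 1. An interval $[0,s)$ with $s\le 2N$ is a disjoint union of at most $b$ aligned dyadic intervals. Therefore, for $0\le v<2N$,

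$$\Big|\,\#\{s'<s:\rho(s')<v\}-\frac{sv}{2N}\Big|\le b .$$

At a given level, there is an $s$ such that every coordinate has had $s$ or $s+1$ steps. So the position is within distance $(b+1)\sqrt m$ of $x+\tau w$, where $\tau=s/(2N)$. Each counter takes at most $2\ell N^2$ values. By (G2), (1) and (3), the level has at most

$$(2N)^D\,(7b+49)^m\,(2\ell N^2)^M\le N^Dr^D$$

concepts. There are $O(D)$ levels, and $n\ge|W|$. For large $D$, we conclude that

$$B^{J/2-2}\le n\le B^{J/2+1},\qquad B^{J-4}\le|\Pi|\le\min\{B^J,n^2\}.\tag{4}$$

## 4 THEORETICAL ANALYSIS

We begin with the only fact about ancestry that the lower bound uses. If two critical pairs can exchange their endpoints, then within each block their displacement determines their starting point.

**Proposition 2.** *Suppose that $y(x',w')\in A(x)$ and $y(x,w)\in A(x')$. If $w_j=w'_j$, then $x_j=x'_j$.*

*Proof.* Along any path in the ontology, the firings of one coordinate use distinct values of $\rho$. So a path that moves block $j$ by $v$ adds at least $Q(v)$ to counter $j$.

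Put $\delta=x'_j-x_j$. A path from $x$ to $y(x',w')$ moves block $j$ by $w_j+\delta$ and adds exactly $Q(w_j)$ to its counter. Thus $Q(w_j+\delta)\le Q(w_j)$. In the same way, $Q(w_j-\delta)\le Q(w_j)$. Since

$$Q(w_j+\delta)+Q(w_j-\delta)=2Q(w_j)+\|\delta\|^2,$$

we get $\delta=0$. □

Next, we need an inequality that charges the information in a sequence of states to its consecutive pairs.

**Lemma 3.** *Let $X,S_0,\dots,S_h$ be finite random variables, and let $C$ be a function of $X$. Suppose that $X=(U,V)$, where $U$ is a function of $S_0$ and $V$ is a function of $S_h$. Then*

$$H(X\mid S_0,C)\le\sum_{i=1}^hI(X;S_i\mid S_{i-1},C).$$

*Proof.* The hypotheses and the conclusion depend only on the laws of the triples $(X,S_{i-1},S_i)$. These laws are preserved if we sample $(X,S_0)$ and then draw each $S_i$ from its conditional law given $(X,S_{i-1})$. We may therefore assume that $S_0,\dots,S_h$ is a Markov chain given $X$. Since $S_0$ and $S_h$ determine $X$,

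$$\begin{aligned}
H(X\mid S_0,C)&=\sum_i I(X;S_i\mid S_0,\dots,S_{i-1},C)\\
&=\sum_i\big[H(S_i\mid S_0,\dots,S_{i-1},C)-H(S_i\mid X,S_{i-1})\big]\\
&\le\sum_i\big[H(S_i\mid S_{i-1},C)-H(S_i\mid X,S_{i-1},C)\big].
\end{aligned}$$

The last sum is the claimed bound. □

We now prove the lower bound, assuming that a good code is given.

**Theorem 4.** *Let $W$ be a good code, let $D$ be large, and let $\lambda\in[n^{-c},1]$. Suppose an attention network with $L$ edges satisfies $p(x,y)<\lambda/n^2$ whenever $y\notin A(x)$. Then at most $B^4L$ pairs of $\Pi$ satisfy $p(x,y)\ge\lambda$.*

*Proof.* Let $\Pi'$ be the set of such pairs, and suppose that $|\Pi'|>B^4L$. Discard isolated nodes. By (4), the number of remaining nodes is at most $2L\le\min\{n^2/4,B^J\}$. Number them by integers in $[0,B^J)$ so that numbers increase along edges.

We will describe a random route through the network by $h+1$ states. Property (G3) will show that consecutive states reveal little about a typical block, and Lemma 3 will show that they must reveal a lot.

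**Step 1: Random routes.** Call a node $t$ *useful* for $\pi=(x,y)\in\Pi'$ if

$$p(x,t)\,p(t,y)\ge2\lambda/n^2.$$

By a union bound, the walk from $x$ reaches $y$ through some node that is not useful with probability at most $\lambda/2\le p(x,y)/2$.

Draw $\pi=(x,y(x,w))$ uniformly from $\Pi'$. Then draw a *route*: the walk from $x$, conditioned on reaching $y$ through useful nodes only. Given $\pi$, the probability of a route is at most $2/p(x,y)$ times its probability under the unconditioned walk. Since $n\le B^J$, every node $t$ on the route satisfies

$$B^{-\kappa}\le p(x,t)\le1,\qquad B^{-\kappa}\le p(t,y)\le1.\tag{5}$$

Define the *state* of the route at $t$ to be $(t,\lfloor\log p(x,t)\rfloor)$. By (5), each node has at most $\Lambda=\kappa\log B+1=O(D)$ possible states.

Suppose that routes for $(x,y)$ and $(x',y')$ share a state at node $t$. By (2),

$$p(x,y')\ge p(x,t)\,p(t,y')\ge\tfrac12\,p(x',t)\,p(t,y')\ge\lambda/n^2 .$$

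Hence $y'\in A(x)$, and symmetrically $y\in A(x')$. Proposition 2 now gives, for every block $j$:

$$\text{any state on the route, together with }w_j,\text{ determines }x_j.\tag{6}$$

**Step 2: Every route has a short description.** An *interval of order $k$* is a set of the form $[iB^k,(i+1)B^k)$ with $i$ an integer. For a node $t$ and each $k=1,\dots,J$, take the interval of order $k$ containing $t$, and collect the left endpoints of its $B$ subintervals of order $k-1$. This gives a set $T(t)$ of at most $JB$ *thresholds*.

A *hop* from $t$ to $t'$ along the route is one of the following:

- a stay, meaning $t'=t$;
- a single edge of the route;
- a *jump*, meaning that $p(t',y)\le B\,p(t,y)$ and that, for some $s\in T(t)$, the node $t'$ is the first one from $t$ onward whose number is at least $s$.

We claim that a piece of the route lying in one interval of order $k$ can be traversed, from its first node to its last, in at most $(3\kappa)^k$ hops. For $k=0$, the piece is a single node.

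For $k\ge1$, cut the piece into runs according to the subintervals of order $k-1$. Let $v_1,v_2,\dots$ be the first nodes of the runs. Starting from $v_1$, repeat the following round. From the current node $v_i$, jump to the last $v_{i'}$ with $i'\ge i$ and $p(v_{i'},y)\le B\,p(v_i,y)$. Traverse run $i'$ by induction. Unless it is the last run, take the edge to $v_{i'+1}$.

By the choice of $i'$, every round except the last multiplies $p(\cdot,y)$ by more than $B$. By (5), there are at most $\kappa$ rounds. They use at most $\kappa((3\kappa)^{k-1}+2)\le(3\kappa)^k$ hops, which proves the claim.

Apply the claim with $k=J$, and pad with stays. We obtain exactly $h$ hops from the output node of $x$ to the input node of $y$. Let $S_0,\dots,S_h$ be the states at their endpoints.

**Step 3: A hop cannot confine $w$ to a short list.** Let $f_s(t,t')$ be the probability that $t'$ is the first node numbered at least $s$ on the unconditioned walk from $t$. Define

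$$\nu(t,t')=\mathbf 1[\,t=t'\text{ or }t\to t'\,]+\sum_{s\in T(t)}f_s(t,t').$$

Since $\sum_{t'}f_s(t,t')\le1$, the total mass of $\nu$ is at most $3L+2L\cdot JB\le5JBL$.

Fix $i$ and $\pi=(x,y)$. Given $\pi$, the probability that hop $i$ goes from $t$ to $t'$ is at most $2B\,\nu(t,t')$. This is trivial if $t=t'$ or $t\to t'$. Otherwise the hop must be a jump, which requires $p(t',y)\le B\,p(t,y)$. By Step 1 and (2), its probability is then at most

$$\frac2{p(x,y)}\sum_{s\in T(t)}p(x,t)\,f_s(t,t')\,p(t',y)\le2B\sum_{s\in T(t)}f_s(t,t').$$

By (6), $w$ and $S_{i-1}$ determine $\pi$. So a value of $(w,S_{i-1},S_i)$ whose states lie at nodes $t,t'$ has probability at most $2B\nu(t,t')/|\Pi'|$.

Consequently, if each pair of states $(\sigma,\sigma')$ is assigned a list $\mathcal L(\sigma,\sigma')$ of at most $B$ words, then

$$\Pr[\,w\in\mathcal L(S_{i-1},S_i)\,]\le\frac{\Lambda^2\cdot B\cdot2B\cdot5JBL}{|\Pi'|}\le\frac{10J\Lambda^2}B=o(1).\tag{7}$$

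**Step 4: A hop reveals little about most blocks.** Let $C_j$ be the cell containing $w_j$, and define

$$\Delta_{i,j}=\ell\log r-H(w_j\mid C_j,S_{i-1},S_i)\ \ge0 .$$

Fix $i$. For states $\sigma,\sigma'$, put

$$g_j^{\sigma,\sigma'}(v)=r^\ell\,\Pr[\,w_j=v\mid C_j\ni v,\ S_{i-1}=\sigma,\ S_i=\sigma'\,],$$

with value 0 if the condition has probability 0. These functions are predictors, and

$$\sum_j\Delta_{i,j}=\mathbb E\,\log\prod_jg_j^{S_{i-1},S_i}(w_j).$$

The product is always at most $r^m$. By (G3), for each pair of states it is below $N^{3D}$ outside a list of at most $B$ words. Hence (7) gives

$$\sum_j\Delta_{i,j}\le3D\log N+o(1)\cdot m\log r=(3J+o(1))\,D\log r.\tag{8}$$

**Step 5: Every block must be revealed.** Fix $j$ and put $X=(x_j,\,x_j+w_j)$. Its first component is a function of $S_0$, and its second is a function of $S_h$. So Lemma 3 applies with $C=C_j$.

By (6), once any of the states is given, $X$ and $w_j$ determine each other. Therefore

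$$I(X;S_i\mid S_{i-1},C_j)=H(w_j\mid S_{i-1},C_j)-H(w_j\mid S_{i-1},S_i,C_j)\le\Delta_{i,j},$$

and

$$H(X\mid S_0,C_j)\ge H(w_j\mid S_0,S_1,C_j)=\ell\log r-\Delta_{1,j}.$$

Lemma 3 now yields $\ell\log r\le2\sum_i\Delta_{i,j}$. Summing over $j$ and using (8), we obtain

$$RD\log r\le(6hJ+o(1))\,D\log r .$$

This contradicts $R=7hJ$ when $D$ is large. □

Theorem 4 requires a good code. We now obtain one by rounding a Gaussian linear map. We use one standard fact [9, Theorem II.13]: an $m\times D$ matrix of independent standard Gaussians has operator norm greater than $\sqrt m+\sqrt D+t$ with probability at most $e^{-t^2/2}$.

**Theorem 5.** *A good code exists for every sufficiently large multiple $D$ of $4J$.*

*Proof.* Let $G$ be an $m\times D$ matrix of independent centered Gaussians of variance $1/D$. For $u\in\mathcal U=\{0,\dots,N-1\}^D$, put

$$w(u)=\lfloor Gu\rfloor+N\mathbf 1 .$$

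Call $u$ *admissible* if $w(u)\in\{0,\dots,2N-1\}^m$, and let $W=\{w(u):u\text{ admissible}\}$.

**Admissible points.** The coordinates of $Gu$ are independent and have standard deviation below $N$. So each $u$ is admissible with probability at least $2^{-m}$. It follows that, with probability at least $2^{-m-1}$, at least $2^{-m-1}N^D$ points are admissible.

**Property (G2).** Except with probability $e^{-2m}$, we have $\|G\|\le4\sqrt{m/D}$. Assume this, and let $x=w(u')$ and $w=w(u)$. Write $u'+\tau u=u''+\xi$, where $u''\in\{0,\dots,2N-1\}^D$ and $\xi\in[0,1)^D$. Then

$$\|x+\tau w-Gu''-(1+\tau)N\mathbf 1\|\le\|G\xi\|+2\sqrt m\le6\sqrt m ,$$

which gives (G2).

**Property (G3).** Round each predictor up to integer values, and extend it by zero to $\mathbb Z^\ell$. A rounded predictor takes values in $\{0,\dots,r^\ell\}$ and has average at most 2 on each cell. The number $K$ of rounded predictors does not depend on $D$. Fix a constant $k$ with $N^k\ge(4K)^R$.

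Call a sequence $u_1,\dots,u_k\in\mathcal U$ *separated* if each $u_i$ is at distance at least $r\sqrt D$ from the span of its predecessors.

Every set of more than $B$ points of $\mathcal U$ contains a separated sequence. To see this, take a subspace of dimension less than $k$. Its ball of radius $N\sqrt D$ around the origin has an $r\sqrt D$-net of size at most $(3N)^k$. A point of $\mathcal U$ within $r\sqrt D$ of the subspace is within $2r\sqrt D$ of the net. By (1), there are at most $(3N)^k(14r)^D\le B$ such points when $D$ is large. So the sequence can be chosen greedily.

Now fix a separated sequence and rounded predictors $g_1,\dots,g_M$. Conditioned on $Gu_1,\dots,Gu_{i-1}$, the coordinates of $Gu_i$ are independent Gaussians of standard deviation at least $r$. Let $\phi$ be the density of one coordinate. On any interval, the supremum of $\phi$ is at most its average plus its variation. So a partition of $\mathbb R$ into intervals $E$ of length $r$ satisfies

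$$\sum_E r\sup_E\phi\le1+2r\max\phi\le2 .$$

Bounding the joint density of a block by its supremum on each cell, we find that the conditional expectation of $g_j(w(u_i)_j)$ is at most $2\cdot2^\ell\le4^\ell$. The blocks are conditionally independent, so the conditional expectation of the product over $j$ is at most $4^m\le N^D$. By Markov's inequality, the product reaches $N^{3D}$ with conditional probability at most $N^{-2D}$. It does so for all $k$ points with probability at most $N^{-2Dk}$.

Take a union bound over separated sequences and tuples of rounded predictors. The probability that this happens for any of them is at most

$$K^M\cdot N^{Dk}\cdot N^{-2Dk}\le(K^RN^{-k})^D\le4^{-m}.$$

Outside this event, all predictors $g_1,\dots,g_M$ satisfy

$$\#\Big\{u\text{ admissible}:\ \prod_jg_j(w(u)_j)\ge N^{3D}\Big\}\le B,\tag{9}$$

which implies (G3).

**Property (G1).** Since $e^{-2m}+4^{-m}<2^{-m-1}$ for large $D$, some $G$ has all three properties above. For a fixed $w\in W$, apply (9) to the predictors $g_j(v)=r^\ell\,\mathbf 1[v=w_j]$. Their product at $w$ is $r^{RD}\ge N^{3D}$, so $w$ has at most $B$ preimages. Hence

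$$N^D\ge|W|\ge2^{-m-1}N^D/B\ge N^D/B^2. \qquad\square$$

*Proof of Theorem 1.* Use the code of Theorem 5 in the construction of Section 3. By (4), the number of levels is $O(D)=O(\log n)$. Since $\varepsilon J\ge12$ and $\varepsilon\le1$, (4) also gives

$$n^{2-\varepsilon}\le B^{J+2-\varepsilon J/2}\le B^{J-4}\le|\Pi|,\qquad n^\varepsilon\ge B^{\varepsilon J/2-2\varepsilon}\ge B^4 .$$

Theorem 4 completes the proof. □

## 5 CONSEQUENCES

### 5.1 Attention, circuits and shortcuts

**Corollary 6.** *Fix an integer $c\ge1$ and $\varepsilon\in(0,1]$. There are arbitrarily large ontologies, with $n$ concepts, at most $2n$ edges and $O(\log n)$ levels, on which each of the following needs at least $n^{2-\varepsilon}$ edges.*

1. *An attention network in which every leaf gives weight at least $n^{-c}$ to each ancestor, and less than $n^{-c-2}$ to each concept outside $A(x)$.*
2. *An attention network whose weights depend continuously on the basic embeddings and which computes the same function as Gram, for any fixed parameters of Gram.*
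3. *A linear circuit with nonnegative real coefficients, of any depth, whose output at each leaf $x$ lies between $\sum_{y\in A(x)}e_y$ and $n^c\sum_{y\in A(x)}e_y$ for all inputs $e\ge0$.*
4. *A directed graph, with any number of new vertices, that has the same reachability relation on the concepts and joins every leaf to each of its ancestors by a path of at most $c$ edges.*

*Proof.* Apply Theorem 1 with $2c$ and $\varepsilon/3$. A network that meets its hypothesis and gives weight at least $\lambda$ to all of $\Pi$ has at least $n^{2-2\varepsilon/3}$ edges. So it suffices to turn each object with $L<n^{2-\varepsilon}$ edges into such a network with $O(L+n)$ edges.

(1) Take $\lambda=n^{-c}$.

(2) Evaluate both models at the embeddings $\tau\mathbf e$, divide by $\tau$, and let $\tau\to0$. By continuity, their attention weights agree at the zero input. There all of Gram's scores are equal, so its weights are uniform on $A(x)$. Take $\lambda=1/n$.

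(3) Let $Z_t$ be the value of gate $t$ on the all-ones input, and delete the gates with $Z_t=0$. Multiply the coefficient with which $t$ reads $t'$ by $Z_{t'}/Z_t$. After adding a separate output node for each leaf, we have an attention network. Its weight $p(x,y)$ is the original coefficient of $e_y$ in output $x$, divided by $Z_x\le n^{c+1}$. That coefficient is at least 1 on $A(x)$ and 0 elsewhere. Take $\lambda=n^{-c-1}$.

(4) Delete isolated vertices, and make copies $(v,0),\dots,(v,c)$ of each vertex $v$. For $i<c$, let $(v,i)$ read $(v,i+1)$ and every $(v',i+1)$ with $v\to v'$, each with weight $n^{-2}$. The outputs are the nodes $(x,0)$ for leaves $x$, and the inputs are the nodes $(y,c)$ for concepts $y$. Concepts in $A(x)$ receive weight at least $\lambda=n^{-2c}$, and all others receive 0. □

### 5.2 Sharpness and scope

Direct wiring achieves each item with at most $n^2$ edges, so the exponent 2 is optimal. Letting $c$ grow and $\varepsilon$ shrink slowly gives a single sequence of sparse ontologies on which the bound is $n^{2-o(1)}$ for every fixed $c$.

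The ontology in Theorem 1 has $O(\log n)$ levels. Linking each concept to its ancestors within $\varepsilon\log n$ levels therefore gives constant diameter with $O(n^{1+\varepsilon})$ edges. So for every constant depth, some larger constant depth can save a nearly linear factor in size.

The theorem concerns nonnegative weights and individual ancestors. It does not cover signed value maps, nonlinear layers between attention steps, or the estimation of an average by sampling a few ancestors. The bottom-up pass of HAP attends to non-ancestors on purpose. For the full model, the theorem says that no setting of the weights can both suppress non-ancestors and keep every ancestor visible.

## 6 RELATED WORK

The comparison between direct and propagated attention comes from Gram [7] and HAP [16]. The matrix $p$ is the attention rollout of Abnar and Zuidema [1]. The loss of influence of distant nodes is known as over-squashing [2]. Theorem 1 bounds what any rewiring that respects ancestry can do about it.

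Sums over ancestors are also studied as linear Boolean operators [13]. Find et al. [10] gave matrices with OR-circuits of size $O(n)$ that need addition circuits of size $\Omega(n^{3/2}/\log^2n)$, and conjectured a gap of $n^{1-o(1)}$. That statement concerns exact sums. Corollary 6(3) gives such a gap even with real coefficients and any polynomial approximation factor. For OR-circuits of depth two, Iván et al. [12] obtained a separation from unrestricted depth with exponent $3/2-\varepsilon$.

Without new vertices, nearly quadratic bounds are known for shortcuts [11] and for distance hub labels [14]. Bernstein et al. [4] showed that Steiner vertices defeat the shortcut lower bounds then known. They also proved a size bound of $n^{1+\Omega(1/c)}$ at constant diameter $c$, for graphs with $n$ edges. Bernstein, Fleischmann, Haeupler, Hoppenworth and Saranurak [5] later proved polynomial diameter lower bounds for Steiner shortcuts by a test-function method. Their result is much stronger in depth than Corollary 6(4). We had access to only part of that preprint and do not quote its exponents. To our knowledge, no published bound with Steiner vertices reaches size exponent 2.

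Several ingredients of the proof are borrowed. The convexity argument of Proposition 2 descends from Behrend [3] and Hesse [11]. Nearly straight lattice paths based on bit reversal appear in the digital segments of Christ, Pálvölgyi and Stojaković [8]. The union bound over separated sequences adapts the argument of Zyablov and Pinsker [17] for random linear codes. Lemma 3 uses standard conditional resampling, and its blockwise use follows the direct-sum method of information complexity [6]. The shortcut problem itself is due to Thorup [15]. The new step is to couple many routing problems through a real linear code, so that their joint state space stays small while their information costs add up.

## 7 CONCLUSION

We have shown that direct attention over ancestors cannot, in general, be replaced by subquadratic attention propagation. On some sparse ontologies, giving every ancestor inverse-polynomial weight while suppressing non-ancestors costs almost as much as wiring every pair. The same holds for flattening the ontology to any constant depth.

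The construction is probabilistic and its constants are large, so it makes no claim about a particular medical vocabulary. It also leaves open whether $n^{2-\varepsilon}$ edges remain necessary when the allowed diameter is polylogarithmic or a small power of $n$.
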